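\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Off-Policy Policy Gradient for Policies with Memory:\\ Sharp Sample--Query Tradeoffs via Fitted Simulator Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitted iteration estimates the policy gradient (PG) of a Markov policy from off-policy data in polynomial time, without importance weights. It does not apply to recurrent networks or other policies that remember their history. We determine the cost of off-policy PG estimation for such policies in linear MDPs, when the estimator may run the policy on any history it likes. Polynomially many episodes suffice, but the horizon $H$ reappears in the number $T$ of policy queries. Let $B$ be the feature coverage constant, $A$ a bound on the one-step importance ratio, and $K$ the number of episodes. Over a broad range of parameters, the minimax cost is $\log T\sim H\log\sqrt B/\log_AK$ if the behavior policy is known, and $T=\min\{A,\sqrt B\}^{\Theta(H)}$ if it is not. In particular, knowing the behavior policy lowers the total cost from $e^{\Theta(H)}$ to $e^{\tilde\Theta(\sqrt H)}$. The upper bounds come from Fitted Simulator Iteration (FSI), which turns signed regression weights into a simulator. FSI runs in polynomial time whenever the data cover the memory of the policy. The lower bounds apply to every estimator, on instances with no shift in the state distribution or the feature covariance. Assuming that learning parity with noise is hard, superpolynomial time is needed even when the code of the policy is public.
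\end{abstract}

\section{Introduction}
Off-policy PG estimation asks for the gradient $\nabla_\theta v_\theta$ of the value of a target policy, given only episodes logged by another policy. Importance sampling (IS) handles every target policy, but it needs the behavior policy and its variance is exponential in the horizon. Ni et al.~\cite{ni} removed both drawbacks under linear function approximation. Their double Fitted PG algorithm (FPG) regresses $Q^\theta$ and $\nabla_\theta Q^\theta$ backward in time, and it allows any parameterization of a \emph{Markov} policy. However, many policies are not Markov. Examples are recurrent networks, transformers, and agents that keep learning after deployment. For these policies the dynamic program behind FPG runs over exponentially many histories. We ask whether the generality of IS can be combined with the efficiency of FPG, and if not, what the best compromise is.

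We design an algorithm that uses the regression step of FPG to fit a simulator. Regression predicts the next state by a \emph{signed} combination of logged states, and one cannot sample from such a combination. FSI replaces it by a probability distribution that gives the same $Q$ and $\nabla_\theta Q$ on a list of probe histories. The list need not resemble the trajectories of the target. It is enough that one unknown member be a real trajectory, or even that it lead the policy to a real memory state. The cost of FSI is the length of the list times a polynomial. We then build short lists by stitching together segments of logged episodes.

We prove that the resulting cost is optimal. With logged propensities, $K$ episodes provide usable segments of length about $\log_AK$, and each joint between segments multiplies the cost by about $\sqrt B$. This gives
\[
\log T=(1+o(1))\,\frac{H\log\sqrt B}{\log_AK},
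\]
and our lower bound matches this leading constant. Without propensities the cost is $\min\{A,\sqrt B\}^{\Theta(H)}$, and the lower bound persists until $K$ is exponential in $B$. Thus the behavior policy, which is not needed for polynomial sample complexity, is worth an exponential factor in computation. Table~\ref{tab} summarizes the results.

\section{Problem Definitions}
\paragraph{Markov Decision Process}
An MDP has finite state and action spaces $\cS,\cA$, horizon $H\ge3$, initial distribution $\xi$, transitions $p_h$ and rewards $r_h:\cS\times\cA\to[0,1]$. No upper bound depends on $|\cS|$. We write $x_h=(s_h,a_h)$ and $\tau_h=(x_1,\dots,x_h)$, with $\tau_0$ empty. The target policy $\pi_\theta(a\mid\tau_{h-1},s_h)$, $\theta\in\mathbb R^m$, may depend on the whole history. With $S_h=\sum_{t\le h}\nabla_\theta\log\pi_\theta(a_t\mid\tau_{t-1},s_t)$, its gradient is
\[
\nabla_\theta v_\theta=\E^\pi[F],\qquad F=\sum_{h=1}^Hr_h(x_h)S_h .
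\]

\paragraph{Off-Policy Policy Gradient Estimation}
The estimator knows $\xi$ and $r$. It receives $K$ i.i.d.\ episodes of a Markov behavior policy $\bar\pi$, which may be \emph{known} or \emph{unknown}. It accesses the target by \emph{queries}. A query is any sequence $(\tau_{h-1},s)$, logged or invented. The answer is $\pi_\theta(\cdot\mid\tau_{h-1},s)$ together with its Jacobian in $\theta$. We write $T$ for the number of queries, which is a lower bound on the running time.

\paragraph{Notations}
$\P^\pi$ and $\E^\pi$ refer to running $\pi_\theta$ in the true MDP, and $\bar\mu_h$ is the law of the logged state $s_h$. The simplex in $\mathbb R^n$ is $\Delta_n$, and $z_+=\max\{z,0\}$. Two histories of the same length have the same \emph{memory} if the query answers agree on all their common continuations. A Markov policy has one memory class per step. For a recurrent network, the memory class is a function of the hidden state.

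\begin{table}[t]
\centering
\begin{tabular}{llccc}
\toprule
Algorithm & Target policy & Needs $\bar\pi$? & Episodes & Queries\\
\midrule
IS \cite{precup} & any & Yes & $A^{O(H)}$ & $A^{O(H)}$\\
FPG \cite{ni} & Markov & No & poly & poly\\
\textbf{FSI} & memory covered by the data & No & poly & poly\\
\textbf{FSI} & any & No & $K$ & $\min\{A,\sqrt B\}^{\Theta(H)}$\\
\textbf{FSI} & any & Yes & $K$ & $B^{(1/2+o(1))H/\log_AK}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Cost of off-policy PG estimation in linear MDPs.} The last two rows hold in the range of Corollary~\ref{cor:sharp}, where they are matched by lower bounds for all estimators.}
\label{tab}
\end{table}

\section{Related Work}
The known ways to avoid exponential variance in PG estimation, by doubly robust estimation \cite{kallus} or by fitted iteration \cite{ni}, assume a Markov target. The signed model from which we start is standard for linear function approximation \cite{jin,duan,ni}. Li and Jiang \cite{qmmr} reweight data points by recursive moment matching, also for Markov targets.

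The closest work on history-dependent targets is by Zhang and Jiang \cite{zhang}, for evaluation in POMDPs. They prove exponential hardness for estimators that query the target \emph{only on logged histories}. They overcome it by maximum likelihood over a given model class, followed by rollouts. In a linear MDP the next-state factor is unrestricted, so no small model class is available, and our lower bounds allow \emph{arbitrary} queries. Jajoo \cite{jajoo} proves statistical hardness under history-dependent logging in POMDPs. Replay methods evaluate arbitrary learners by rejection sampling, but need states that recur or can be decoded \cite{mandel,tang}. Stitching logged transitions was studied under Lipschitz assumptions in \cite{fonteneau}. We know of no earlier tradeoff between episodes and queries for this problem.

Several tools are borrowed. Fitting a model only on the value functions that will be used is the principle of value-aware model learning \cite{farahmand}, and is related to the regularity theorem of \cite{ttv}. Lemma~\ref{lem:loo} is the scenario argument of Calafiore and Campi \cite{cc}. Long runs of rarely logged actions are used against trajectory data in \cite{jia}. Parity with noise \cite{bfkl} underlies the hardness of exploration in \cite{gmr}.

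\section{Assumptions}
\begin{assumption}[Linear MDP]\label{as:lin}
For known feature maps $\phi_h$ and unknown vectors $\psi_h(s')$, we have $p_h(s'\mid x)=\phi_h(x)^\top\psi_h(s')$ for all $h<H$.
\end{assumption}
This is stronger than Bellman completeness for one Markov policy class, which is what \cite{ni} assumes. Under a mild condition it follows from completeness for all Markov policies \cite{jin}. Linear deterministic rewards are recovered exactly from any full-rank sample, which is why we treat $r$ as known. The rewards in our hard instances are linear.

\begin{assumption}[Boundedness]\label{as:bd}
The logged covariance $\Sigma_h=\E[\phi_h(x_h)\phi_h(x_h)^\top]$ is invertible, and $\phi_h(x)^\top\Sigma_h^{-1}\phi_h(x)\le B$ for all $h,x$. On every history, $\|\nabla_\theta\pi_\theta(a\mid\cdot)\|_\infty\le G\,\pi_\theta(a\mid\cdot)$.
\end{assumption}
This is the boundedness condition of \cite{ni}, with $B=C_1d$. Taking expectations shows that $B$ is at least the feature dimension. The next assumption is used only where stated.

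\begin{assumption}[Overlap]\label{as:ov}
For some $A\ge2$, we have $\pi_\theta(a\mid\tau_{h-1},s)\le A\,\bar\pi_h(a\mid s)$ for all $h,\tau_{h-1},s,a$.
\end{assumption}

\section{Algorithm}
\subsection{The Signed Plug-in Model}
Given $n$ logged transitions $(x^k,s^k)$ from step $h$, define
\begin{equation}\label{eq:alpha}
\Lambda=\sum_{k=1}^n\phi_h(x^k)\phi_h(x^k)^\top,\qquad \alpha^k(x)=\phi_h(x)^\top\Lambda^{-1}\phi_h(x^k).
\end{equation}
Unregularized FPG computes the policy gradient in the model $\widehat p_h(\cdot\mid x)=\sum_k\alpha^k(x)\delta_{s^k}$ \cite{ni}. For a policy with memory, this gradient is a sum over $n^{H-1}$ state sequences. Rollouts are not available, because some weights are negative. Lemma~\ref{lem:w} shows that thinning the positive weights gives an unbiased \emph{nonnegative} substitute, but the thinning depends on the unknown $p_h$. FSI searches for any nonnegative weights that the policy cannot tell from the signed ones.

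\subsection{Fitted Simulator Iteration}
The search is guided by lists of histories.
\begin{definition}
A \emph{list sampler} reads $K_0$ episodes, makes at most $T_0$ queries in expectation, and outputs a random list of sequences in $(\cS\times\cA)^H$ of expected length at most $\ell\ge1$. It is \emph{$C$-covering}, for $C\ge 1$, if for every $0\le h\le H-2$ and every union $E$ of memory classes of length $h$,
\[
\P(\text{some member of the list has its length-$h$ prefix in }E)\ \ge\ \P^\pi(\tau_h\in E)/C .
\]
\end{definition}
Suppose that simulated transitions $\tilde p_{h+1},\dots,\tilde p_{H-1}$ have been fitted. To \emph{probe} a pair $x$ with a prefix $\tau$ of length $h-1$, we do the following for each $k\in[n]$. We continue the history $(\tau,x,s^k)$ using $\pi_\theta$ and the simulated transitions, and record
\[
Y^k=\frac1H\sum_{t>h}r_t(x_t)\Big(1,\ \frac{S_t-S_h}{HG}\Big)\in[-1,1]^{1+m}.
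\]
The two parts of $Y^k$ are samples of the future value and of its gradient, the two quantities fitted by FPG. The probe imposes the following constraint on $w\in\mathbb R^n$:
\begin{equation}\label{eq:con}
\Big\|\sum_{k=1}^n\big(w^k-\alpha^k(x)\big)Y^k\Big\|_\infty\le\zeta .
\end{equation}

\begin{algorithm}[ht]
\caption{Fitted Simulator Iteration}\label{alg:fsi}
\begin{algorithmic}[1]
\State \textbf{Input:} episodes, a list sampler, parameters $n,I,\zeta$.
\For{$h=H-1,\dots,1$}
\State Take $n$ fresh episodes and form \eqref{eq:alpha} at step $h$. If $\Lambda$ is singular, return $0$.
\State Draw $I$ lists, each from fresh episodes.
\State For each $x$, probe $x$ with the length-$(h-1)$ prefix of every member of every list.
\State Let $w_h(x)$ be the point of $\Delta_n$ of least Euclidean norm that satisfies all these constraints \eqref{eq:con}, or the uniform vector if there is none.
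\State Set $\tilde p_h(\cdot\mid x)=\sum_kw_h^k(x)\delta_{s^k}$.
\EndFor
\State \textbf{Return} the average of $F$ over $n$ independent rollouts of $\pi_\theta$ in $(\xi,\tilde p)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Runtime Complexity}
The kernel $\tilde p_h(\cdot\mid x)$ is defined for every $x$, with independent randomness for each $x$, but is computed only when needed. At most $n|\cA|$ pairs are needed per step. Their states are the $n$ next states of the previous step, or the $n$ sampled initial states. So FSI reads at most $H(n+IK_0)$ episodes, and its expected number of queries is at most $HIT_0+H^2n^2|\cA|I\ell+Hn$. The remaining work consists of convex quadratic programs in $n$ variables, with $2(m+1)$ linear inequalities per probe.

\subsection{Lists by Stitching}
Algorithm~\ref{alg:list} builds a list for an arbitrary policy from logged segments of length $L\in[H-1]$. Put
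\[
n_0=\lceil8B\log(2B)\rceil,\qquad Z=\big\lceil2\sqrt{2B}\,A^{L-1}\log(2H)\big\rceil,\qquad \Gamma=4\sqrt B\log(2H).
\]
Note that $Z\le\Gamma A^{L-1}$.

\begin{algorithm}[ht]
\caption{Stitched List Sampler}\label{alg:list}
\begin{algorithmic}[1]
\State Start the list with one history $x_1$, where $s_1\sim\xi$ and $a_1\sim\pi_\theta$.
\For{$h=1,\,1+L,\,1+2L,\dots$ with $h<H$}
\State Let $h'=\min\{h+L,H\}$. Take $Z$ fresh batches of $n_0$ episodes.
\For{each listed history $\tau$, with last pair $x$, and each batch}
\State Form $\alpha(x)$ from the batch at step $h$. Skip if $\Lambda$ is singular or $\|\alpha(x)\|_1>\sqrt{2B}$.
\State Choose episode $k$ with probability $\alpha^k(x)_+/\sqrt{2B}$. Skip with the remaining probability.
\State Extend $\tau$ by the segment $(x_{h+1},\dots,x_{h'-1},s_{h'})$ of episode $k$, and then by $a_{h'}\sim\pi_\theta$.
\State If $\bar\pi$ is known, keep the extension with probability $\rho/A^{L-1}$, where $\rho=\prod_{h<t<h'}\frac{\pi_\theta(a_t\mid\tau_{t-1},s_t)}{\bar\pi_t(a_t\mid s_t)}$ is computed along the extended history. Otherwise always keep it.
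\EndFor
\State Replace the list by the kept extensions.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}
\subsection{Finite-Sample Guarantee}
For an accuracy $0<\varepsilon\le H^2G$, set
\begin{equation}\label{eq:par}
\zeta=\frac{\varepsilon}{100H^3G},\quad D=\frac{3B^{3/2}|\cA|C}{\zeta},\quad\iota=\log(2HD\ell m),\quad n=\Big\lceil\frac{400B\iota}{\zeta^2}\Big\rceil,\quad I=\lceil2nD\rceil .
\end{equation}

\begin{theorem}[Lists Suffice]\label{thm:fsi}
Let Assumptions~\ref{as:lin} and~\ref{as:bd} hold. Given a $C$-covering list sampler, FSI with parameters \eqref{eq:par} returns $\widehat g$ such that $\|\widehat g-\nabla_\theta v_\theta\|_\infty\le\varepsilon$ with probability at least $0.9$. It uses at most $\Xi(1+K_0)$ episodes and $\Xi(T_0+\ell)$ expected queries, where $\Xi=\mathrm{poly}(B,H,|\cA|,C,G/\varepsilon,\log(2\ell m))$.
\end{theorem}
The number of episodes depends on the list length only through its logarithm. It does not depend on the size of the memory or on the complexity of the policy. The simplest list consists of one logged episode, and it gives the following.

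\begin{corollary}[Memory Coverage]\label{cor:mem}
Let Assumptions~\ref{as:lin} and~\ref{as:bd} hold. Suppose that at each step, each memory class is at most $C$ times as likely under $\pi_\theta$ as in a logged episode. Then FSI attains accuracy $\varepsilon$ with $\mathrm{poly}(B,H,|\cA|,C,G/\varepsilon,\log(2m))$ episodes and queries, without knowing $\bar\pi$.
\end{corollary}
Markov policies have $C=1$. In general only the marginal law of the memory has to be covered. The estimator never observes the memory and needs no function class over it. Likewise, an inaccurate world model can supply the lists, provided that it covers the memory.

\subsection{Worst-Case Upper Bound}
\begin{theorem}[Sample--Query Tradeoff]\label{thm:up}
Let Assumptions~\ref{as:lin}, \ref{as:bd} and~\ref{as:ov} hold, let $L\in[H-1]$, and put $J=\lceil(H-1)/L\rceil$. For every target policy, FSI with Algorithm~\ref{alg:list} attains accuracy $\varepsilon$ with probability at least $0.9$. It uses at most $\Xi A^{L-1}$ episodes, and its expected number of queries is at most
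\[
\Xi A^{L-1}\,\Gamma^{J}\quad\text{if $\bar\pi$ is known},\qquad\quad \Xi A^{L-1}\,(\Gamma A^{L-1})^{J}\quad\text{if $\bar\pi$ is unknown}.
\]
Here $\Xi=\mathrm{poly}(B,H,|\cA|,G/\varepsilon,\log(2m),\log A)$. For $L=1$, Assumption~\ref{as:ov} is not needed and $\Xi$ does not depend on $A$.
\end{theorem}
The case $L=1$ shows that polynomially many episodes are always enough. What remains is the cost of computation.

\subsection{Lower Bounds and Sharp Exponents}
Consider all instances with two actions and $m=G=1$ that satisfy Assumptions~\ref{as:lin}, \ref{as:bd} and~\ref{as:ov} with given $H,B,A$. Let $T_{\rm kn}$ be the least query budget with which an estimator that has $K$ episodes and knows $\bar\pi$ attains accuracy $1/10$ with probability $2/3$ on all of them. Define $T_{\rm unk}$ in the same way for unknown $\bar\pi$. All other computation is free. Put
\[
t_K=\lceil\log(200HK^2)\rceil,\quad q=\big\lfloor\sqrt{B/t_K}\big\rfloor,\quad R=\lceil\log_A(100HK)\rceil,\quad\kappa(\lambda)=\max_{f\in[0,1]}\frac{1-f+f\lambda}{\lambda^f}.
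\]
The choices $f=1/2$ and $f=1/\log\lambda$ give
\begin{equation}\label{eq:kappa}
\kappa(\lambda)\ge\frac{1+\lambda}{2\sqrt\lambda}>1.06\quad(\lambda\ge2),\qquad\qquad\kappa(\lambda)\ge\frac{\lambda}{e\log\lambda}\quad(\lambda\ge e).
\end{equation}

\begin{theorem}[Query Lower Bounds]\label{thm:low}
Suppose $q\ge6$, and let $\lambda=\min\{A,q/3\}$. Then
\[
T_{\rm kn}\ \ge\ \frac18\Big(\frac q3\Big)^{\lfloor(H-2)/R\rfloor},\qquad\qquad T_{\rm unk}\ \ge\ \frac{\kappa(\lambda)^{H-2}}{8\lambda}.
\]
In the hard instances, the target and behavior policies have the same state distribution and the same feature covariance at every step.
\end{theorem}
The hard policy checks whether its history could have occurred, and ignores its parameter if not. An estimator learns nothing until it assembles a convincing history. The policy is Markov at the parameter $\theta=0$ where the gradient is requested, so its value there is easy to estimate. At $\theta=2$, the same proof gives the same lower bounds for estimating the value.

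\begin{corollary}[Sharp Exponents]\label{cor:sharp}
Let $H\to\infty$ with $\log(ABH)=o(\log K)$, $\log\log K=o(\log B)$ and $(\log K)^2=o(H\log A)$. Then
\[
\log T_{\rm kn}=(1+o(1))\frac{H\log\sqrt B}{\log_AK},\qquad\qquad\log T_{\rm unk}=\Theta\big(H\log\min\{A,\sqrt B\}\big).
\]
If also $A\to\infty$, then $\log T_{\rm unk}=(1+o(1))H\log\min\{A,\sqrt B\}$.
\end{corollary}
For example, the conditions hold when $B=H$, $2\le A\le H$ and $K=H^{\log H}$. Optimizing over $K$ gives the total cost.

\begin{corollary}[Value of the Behavior Policy]\label{cor:tot}
Let $A=2$ and $B=H$. Then $\min_K(K+T_{\rm kn})=e^{\Theta(\sqrt{H\log H})}$ and $\min_K(K+T_{\rm unk})=e^{\Theta(H)}$.
\end{corollary}

\subsection{Policies with Public Code}
One may hope to do better by reading the code of the policy. The decisional LPN assumption \cite{bfkl} rules this out in general. It states that no polynomial-time algorithm can distinguish, with constant advantage, uniform samples from samples $(u,\langle u,z\rangle+e)$. Here $z\in\mathbb F_2^k$ is a uniform secret, $u\in\mathbb F_2^k$ is uniform, and $e\sim\mathrm{Ber}(1/4)$.

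\begin{theorem}[Computational Hardness]\label{thm:lpn}
There is an explicit polynomial-time policy with $m=G=1$ for which the following holds under LPN. No estimator running in time $\mathrm{poly}(H)$ attains accuracy $1/10$ with probability $2/3$ on all instances satisfying Assumptions~\ref{as:lin} and~\ref{as:bd} with two features, three actions, $O(H)$-bit states and $B=10$. This is true even if $\bar\pi$ is known.
\end{theorem}
By Theorem~\ref{thm:up} with $L=1$, polynomially many episodes suffice for the same instances.

\section{Conclusion}
For policies with memory, linear structure moves the curse of horizon from data to computation. We determined the exchange rate between the two, showed that it depends on whether the behavior policy is known, and gave a coverage condition under which both costs are polynomial. The polynomial $\Xi$ is large and has not been optimized. Theorem~\ref{thm:lpn} does not use overlap, and it is open whether the exponents of Corollary~\ref{cor:sharp} persist for policies with public code. An extension to nonlinear function classes is also open.

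\appendix
\section{Technical Lemmas}
\begin{lemma}\label{lem:w}
Consider the weights \eqref{eq:alpha}.
\begin{enumerate}
\item With probability at least $1-Be^{-n/(8B)}$ we have $\Lambda\succeq\frac n2\Sigma_h$. In that case $\|\alpha(x)\|_2^2\le2B/n$ and $\|\alpha(x)\|_1\le\sqrt{2B}$ for all $x$.
\item If $\Lambda$ is invertible, then for each $x$ there is a function $\eta_x:\cS\to[0,1]$, determined by $x^1,\dots,x^n$, such that for all $s'$,
\[
\sum_k\alpha^k(x)\,p_h(s'\mid x^k)=p_h(s'\mid x)=\sum_k\alpha^k(x)_+\,\eta_x(s')\,p_h(s'\mid x^k).
\]
In particular $\sum_k\alpha^k(x)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the matrix Chernoff bound \cite{tropp}. If independent positive semidefinite $d\times d$ matrices have norm at most $B$ and their sum has mean $nI_d$, then the sum has an eigenvalue below $n/2$ with probability at most $de^{-n/(8B)}$. Apply this to $\Sigma_h^{-1/2}\phi_h(x^k)\phi_h(x^k)^\top\Sigma_h^{-1/2}$, with $d\le B$. The norm bounds follow from $\|\alpha(x)\|_2^2=\phi_h(x)^\top\Lambda^{-1}\phi_h(x)$ and Cauchy--Schwarz.

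Since $\sum_k\alpha^k(x)\phi_h(x^k)=\phi_h(x)$, Assumption~\ref{as:lin} gives the first equality in part 2. Hence $0\le p_h(s'\mid x)\le\sum_k\alpha^k(x)_+p_h(s'\mid x^k)$. Let $\eta_x(s')$ be the ratio of these two quantities, with $0/0=0$.
\end{proof}

\begin{lemma}\label{lem:dom}
We have $p_h(s'\mid x)\le B\,\bar\mu_{h+1}(s')$ for all $h<H$, $x$ and $s'$.
\end{lemma}
\begin{proof}
The function $\varphi=p_h(s'\mid\cdot)$ is nonnegative and linear in $\phi_h$. By Cauchy--Schwarz and Assumption~\ref{as:bd}, under the logged law of $x_h$,
\[
\|\varphi\|_\infty^2\le B\,\E[\varphi^2]\le B\|\varphi\|_\infty\E[\varphi]=B\|\varphi\|_\infty\,\bar\mu_{h+1}(s').\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:loo}
Let $\cC_1,\dots,\cC_{I+1}$ be i.i.d.\ random closed convex subsets of $\mathbb R^n$. Let $w$ be the least-norm point of $\Delta_n\cap\cC_1\cap\dots\cap\cC_I$, or any point if this set is empty. Then
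\[
\P(w\notin\cC_{I+1})\le\frac n{I+1}+\P(\Delta_n\cap\cC_1\cap\dots\cap\cC_{I+1}=\emptyset).
\]
\end{lemma}
\begin{proof}
Suppose the full intersection is nonempty, and let $\bar w$ be its least-norm point. The convex set $\{v\in\Delta_n:\|v\|_2<\|\bar w\|_2\}$ and the sets $\cC_i$ have no common point. By Helly's theorem, some subfamily of at most $n+1$ of these sets has no common point. It must include the first set, because $\bar w$ lies in all the others. So at most $n$ of the $\cC_i$ already determine $\bar w$, and at most $n$ indices have the property that deleting them changes the least-norm point. If $w\notin\cC_{I+1}$, then $I+1$ is such an index. The claim follows by exchangeability.
\end{proof}

\section{Proofs of Main Theorems}
\subsection{Proof of Theorem~\ref{thm:fsi}}
\begin{proof}
The resource bounds follow from the count after Algorithm~\ref{alg:fsi}. By Lemma~\ref{lem:w}, we have $\Lambda\succeq\frac n2\Sigma_h$ at all steps except with probability $HBe^{-50\iota}\le0.01$. Condition throughout on the pairs $x^k$ of all steps, and assume this event. The next states $s^k$ of step $h$ are then independent with laws $p_h(\cdot\mid x^k)$.

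Fix $h$ and $x$, and write $\alpha=\alpha(x)$ and $w=w_h(x)$. The kernels $\tilde p_{>h}$, viewed as functions on all pairs, are independent of the episodes and lists of step $h$. Given these kernels, let $\bar Y_x(\tau,s')$ be the mean of the vector $Y$ recorded on a continuation of $(\tau,x,s')$. Add an independent list number $I+1$, with its own probes. Let $\cC_i$ be the set of vectors that satisfy all constraints from list $i$.

\emph{Step 1: the constraints are feasible.} Put $w_\circ^k=\alpha^k_+\eta_x(s^k)$, so that $|w^k_\circ-\alpha^k|\le|\alpha^k|$. Condition on $\tilde p_{>h}$ and the lists. For a fixed probe with prefix $\tau$, the pairs $(s^k,Y^k)$ are independent over $k$. By Lemma~\ref{lem:w},
\[
\E\sum_k(w^k_\circ-\alpha^k)Y^k=\sum_{s'}\big(p_h(s'\mid x)-p_h(s'\mid x)\big)\bar Y_x(\tau,s')=0 .
\]
By Hoeffding's inequality, each coordinate of this sum exceeds $\zeta/2$ in absolute value with probability at most $2e^{-n\zeta^2/(16B)}\le2e^{-25\iota}$. The same bound holds for $\sum_k(w_\circ^k-\alpha^k)=\|w_\circ\|_1-1$. If none of these events occurs, then $w_\circ/\|w_\circ\|_1$ is within $\ell_1$-distance $\zeta/2$ of $w_\circ$, so it lies in $\Delta_n$ and in every $\cC_i$. A union bound, averaged over the lists, bounds the probability of infeasibility by
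\[
2\big(1+(I+1)\ell(m+1)\big)e^{-25\iota}\le14\,nD\ell m\,e^{-25\iota}\le\frac1{2D}.
\]
Here we used $I+1\le3nD$ and $n\le50D^2\iota$, which give $28nD^2\ell m\le1400e^{5\iota}\le e^{25\iota}$.

\emph{Step 2: the weights generalize to real histories.} Given the $s^k$ and $\tilde p_{>h}$, the sets $\cC_i$ are i.i.d. Lemma~\ref{lem:loo} and Step 1 give $\P(w\notin\cC_{I+1})\le1/D$.

Given also $w$, let $\beta_x(\tau)$ be the probability that a fresh probe with prefix $\tau$ produces a constraint that $w$ violates. This function depends on $\tau$ only through its memory class, and it is independent of list $I+1$. The conditional probability of $w\notin\cC_{I+1}$ is at least the expected maximum of $\beta_x$ over the prefixes in that list, where an empty maximum is $0$. By the covering property, this expected maximum is
\[
\int_0^1\P(\text{some listed prefix has }\beta_x>u)\,du\ \ge\ \frac1C\,\E^\pi[\beta_x(\tau_{h-1})].
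\]
Therefore $\E\,\E^\pi[\beta_x(\tau_{h-1})]\le C/D$ for each fixed $x$, where the outer expectation is over the algorithm.

We now let $x$ be random. Lemma~\ref{lem:dom} gives $\P^\pi(\tau_{h-1}=\tau,\,x_h=(s,a))\le B\,\P^\pi(\tau_{h-1}=\tau)\,\bar\mu_h(s)$. For $h=1$ this holds because $\bar\mu_1=\xi$. Summing over $(s,a)$,
\begin{equation}\label{eq:beta}
\E\,\E^\pi[\beta_{x_h}(\tau_{h-1})]\le B|\cA|C/D=\zeta/(3\sqrt B).
\end{equation}

\emph{Step 3: the one-step error.} Define $e_h(\tau,x)=\big\|\sum_{s'}(\tilde p_h-p_h)(s'\mid x)\,\bar Y_x(\tau,s')\big\|_\infty$. Then
\[
e_h(\tau,x)\le\Big\|\sum_k(w^k-\alpha^k)\bar Y_x(\tau,s^k)\Big\|_\infty+\Big\|\sum_k\alpha^k\bar Y_x(\tau,s^k)-\sum_{s'}p_h(s'\mid x)\bar Y_x(\tau,s')\Big\|_\infty .
\]
The left side of \eqref{eq:con} is always at most $1+\sqrt{2B}\le3\sqrt B$. By Jensen's inequality over a fresh probe, the first term is at most $\zeta+3\sqrt B\,\beta_x(\tau)$. Given $\tilde p_{>h}$, each coordinate in the second term is centered, by Lemma~\ref{lem:w}, and sub-Gaussian with variance proxy $2B/n$. So the second term has expectation at most $\sqrt{(4B/n)\log(2m+2)}\le\zeta$. Together with \eqref{eq:beta}, this gives $\E\,\E^\pi[e_h(\tau_{h-1},x_h)]\le3\zeta$.

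\emph{Step 4: summing over steps.} Let $\Phi_h$ be the mean of $F$ when the transitions before step $h$ follow $p$ and the others follow $\tilde p$. Then $\Phi_1$ is the mean of $F$ in the simulator, and $\Phi_H=\nabla_\theta v_\theta$. Split $\bar Y$ into its first coordinate $\bar Y^{0}$ and the rest $\bar Y^{1:m}$. Given $(\tau_h,s')$, the mean of $F$ under $\tilde p_{>h}$ is
\[
\sum_{t\le h}r_t(x_t)S_t+H\,S_h\,\bar Y^{0}_{x_h}(\tau_{h-1},s')+H^2G\,\bar Y^{1:m}_{x_h}(\tau_{h-1},s').
\]
The first sum does not depend on $s'$, and $\|S_h\|_\infty\le HG$. Hence $\|\Phi_h-\Phi_{h+1}\|_\infty\le2H^2G\,\E^\pi[e_h(\tau_{h-1},x_h)]$, and so $\E\|\Phi_1-\nabla_\theta v_\theta\|_\infty\le6H^3G\zeta$.

Since $\|F\|_\infty\le H^2G$, the final $n$ rollouts add an expected error of at most $H^2G\sqrt{2\log(2m)/n}\le H^2G\zeta$. The total is at most $7H^3G\zeta=0.07\varepsilon$. By Markov's inequality, the overall failure probability is at most $0.07+0.01$.
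\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
\begin{proof}
We show that Algorithm~\ref{alg:list} is $2$-covering, by finding a real trajectory in its output.

Fix a history $\tau$ at the start of a round. The batches of that round are independent of $\tau$. For the analysis only, \emph{mark} each kept extension of $\tau$ independently. The marking probability is $\eta_x(s_{h+1})$ if $\bar\pi$ is known, and $\eta_x(s_{h+1})\rho/A^{L-1}$ if it is not. Assumption~\ref{as:ov} gives $\rho\le A^{L-1}$, and for $L=1$ we have $\rho=1$ without it.

Condition on the step-$h$ pairs of one batch, and suppose that it passes the test in line 5. In both cases, the probability that it yields a given marked extension $\omega=(x_{h+1},\dots,x_{h'})$ is
\[
\sum_k\frac{\alpha^k(x)_+}{\sqrt{2B}}\,p_h(s_{h+1}\mid x^k)\,\eta_x(s_{h+1})\Big[\prod_{h<t<h'}\bar\pi_t(a_t\mid s_t)\,p_t(s_{t+1}\mid x_t)\Big]\frac{\rho}{A^{L-1}}\,\pi_\theta(a_{h'}\mid\tau_{h'-1},s_{h'}).
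\]
By Lemma~\ref{lem:w}, this equals $\P^\pi(\omega\mid\tau)/(\sqrt{2B}A^{L-1})$. By the same lemma and the choice of $n_0$, a batch passes line 5 with probability at least $1/2$.

The $Z$ batches are i.i.d. So the first marked extension exists and equals $\omega$ with probability at least
\[
\Big(1-\exp\Big(-\frac{Z}{2\sqrt{2B}A^{L-1}}\Big)\Big)\P^\pi(\omega\mid\tau)\ \ge\ \Big(1-\frac1{2H}\Big)\P^\pi(\omega\mid\tau).
\]
Follow the first marked extension through all $J\le H$ rounds. When this succeeds, it produces a member of the final list. That member equals any given trajectory $\tau_H$ with probability at least $\P^\pi(\tau_H)/2$. Hence the sampler is $2$-covering.

It remains to count. If $\bar\pi$ is unknown, each history has at most $Z\le\Gamma A^{L-1}$ extensions. If $\bar\pi$ is known, then $\rho$ has conditional mean $1$ given $\tau$, the step-$h$ pairs and $k$. So each history has at most $Z/A^{L-1}\le\Gamma$ kept extensions in expectation. We may therefore take $\ell=(\Gamma A^{L-1})^J$ and $\ell=\Gamma^J$ respectively. Also $K_0=JZn_0$ and $T_0\le1+JLZ\ell$. Theorem~\ref{thm:fsi} completes the proof, since $\log\ell=O(H\log(\Gamma A))$.
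\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\begin{proof}
We construct a random instance and bound the average success probability. Put $f=0$ in the known case. In the unknown case let $f$ attain the maximum in $\kappa(\lambda)$.

\emph{States and features.} Let $\nu=qt_K$ and $M=100HK^2$. Define the label set $\mathcal L=[\nu]\times[q]\times\{0,1\}\times[M]$, and let $N=K+q^H|\mathcal L|$. The actions are $0$ and $1$. A state $s=(u^0,u^1,o)$ consists of one \emph{code} $u^a\in[q]^\nu$ for each action and a \emph{name} $o\in[N]$. The initial state is uniform.

Let $1,e_1,\dots,e_{q-1}$ be an orthonormal basis of functions on $[q]$ under the uniform law. For $h<H$, the vector $\phi_h(s,a)$ consists of $1$ and all $e_i(u^a_j)$, for $i\in[q-1]$ and $j\in[\nu]$. Its squared norm is $1+\nu(q-1)\le B$. Let $\phi_H=(1,2a-1)$. The only nonzero reward is $r_H(s,a)=a$.

\emph{Transitions.} For each $h\ge2$ and each pair of codes $\mathbf u$, draw an independent uniform injection $\sigma_{h,\mathbf u}:\mathcal L\to[N]$. A state $(\mathbf u,o)$ is \emph{live} at step $h$ if $o$ is in the image of $\sigma_{h,\mathbf u}$. Its \emph{label} $(j,y,b,z)$ is then the preimage of $o$.

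From $(s,a)$ at step $h$, draw $j\in[\nu]$, $z\in[M]$ and a new pair of codes $\mathbf u'$ uniformly, and draw $b\sim\mathrm{Ber}(f)$, all independently. Move to
\[
\big(\mathbf u',\ \sigma_{h+1,\mathbf u'}(j,\,u^a_j,\,b,\,z)\big).
\]
The transition probability is a sum over $j$ of functions of the single coordinate $u^a_j$. Hence Assumption~\ref{as:lin} holds.

\emph{Policies.} The behavior policy is uniform at steps $1$ and $H$. At the other steps it plays action $1$ with the following probability. In the known case the probability is $1/A$. In the unknown case it is $1/\lambda$ at live states with $b=0$, and $1$ at all other states.

For a history ending at $s_H$, let $\chi=1$ if the following three conditions hold, and $\chi=0$ otherwise.
\begin{enumerate}
\item The states $s_2,\dots,s_H$ are live.
\item For each $2\le h<H$, the label $(j,y,\cdot,\cdot)$ of $s_{h+1}$ satisfies $y=u^1_j(s_h)$. We call this \emph{check $h$}.
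\item At most $\lceil f(H-2)\rceil$ of the states $s_2,\dots,s_{H-1}$ have $b=1$.
\end{enumerate}
Draw a uniform sign $c$. The target plays $1$ at every step $h<H$. At step $H$ it plays $1$ with probability $1/(1+e^{-c\theta\chi})$. We ask for the gradient at $\theta=0$.

Under both policies the code that is played is uniform, because the action is independent of the codes. So the two policies have the same state distributions, and both have identity feature covariance. Assumptions~\ref{as:bd} and~\ref{as:ov} hold with $G=1$.

On trajectories of the target, conditions 1 and 2 always hold. Condition 3 has probability at least $1/2$, because a binomial variable is at most the ceiling of its mean with probability at least $1/2$ \cite{kb}. Thus $\nabla_\theta v_\theta=c\,\E^\pi[\chi]/4$ has absolute value at least $1/8$. An estimate with error at most $1/10$ has sign $c$.

\emph{A good event.} Let $\mathcal O$ consist of the data and the $z$-parts of the logged labels. Let $\mathcal G$ be the event, determined by $\mathcal O$, that the following hold.
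\begin{itemize}
\item[(a)] At each step $h\ge2$, the $K$ logged values of $z$ are distinct.
\item[(b)] At each step, any two of the $2K$ codes carried by logged states agree in at most $3t_K$ positions.
\item[(c)] In the known case, no episode plays $1$ at $R$ consecutive steps among $2,\dots,H-1$.
\end{itemize}
Property (a) fails with probability at most $HK^2/M$. Two independent codes agree in $\mathrm{Bin}(qt_K,1/q)$ positions, so by the Chernoff bound (b) fails with probability at most $2HK^2(e^2/27)^{t_K}\le2HK^2e^{-t_K}$. Property (c) fails with probability at most $HKA^{-R}$. Each bound is at most $0.01$, so $\P(\mathcal G)\ge0.97$.

\emph{The posterior.} Before the names are assigned, the logged codes, the indices $j$, the pairs $(b,a)$ and the values $z$ are mutually independent. Under (a), the logged labels at each step are distinct. The logged names are then uniform, subject to being distinct among states with the same step and codes. This law does not depend on the $j$'s or the $b$'s.

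Consequently, given $\mathcal O\in\mathcal G$, the $j$'s and $b$'s of the logged states are mutually independent. Each $j$ is uniform, and each $b$ has its conditional law given the action logged at that state. Given these as well, each injection is uniform subject to its logged values. So a state that was not logged at step $h$ is live at that step with probability at most $|\mathcal L|/(N-K)=q^{-H}$.

\emph{One query.} Let $p_*=(3/q)^{\lfloor(H-2)/R\rfloor}$ in the known case, and $p_*=\lambda\,\kappa(\lambda)^{-(H-2)}$ in the unknown case. We claim that on $\mathcal G$, every fixed history satisfies
\begin{equation}\label{eq:one}
\P(\chi=1\mid\mathcal O)\le p_* .
\end{equation}
If one of $s_2,\dots,s_H$ was not logged at its step, the probability is at most $q^{-H}$. This is at most $p_*$, because $\kappa(\lambda)\le\lambda\le q$.

Otherwise each $s_h$ comes from a unique episode $k_h$. Call a step $h\in\{2,\dots,H-1\}$ a \emph{replay} if $k_{h+1}=k_h$ and this episode played $1$ at step $h$. Call it a \emph{jump} otherwise. Check $h$ asks whether two codes agree at the position $j$ in the label of $s_{h+1}$. One code is $u^1(s_h)$, and the other is the code played at step $h$ in episode $k_{h+1}$. At a jump these are two different members of the $2K$ logged codes. By (b), the check then passes with probability at most $3t_K/\nu=3/q$. The checks are independent of each other and of the $b$'s.

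In the known case, (c) shows that any $R$ consecutive steps include a jump. So there are at least $\lfloor(H-2)/R\rfloor$ jumps, which proves \eqref{eq:one}.

In the unknown case, condition 3 gives
\[
\chi\le\lambda^{f(H-2)+1}\prod_{h=2}^{H-1}\mathbf 1\{\text{check }h\text{ passes}\}\,\lambda^{-b(s_h)},
\]
and the factors are conditionally independent. At a replay the logged action at $s_h$ is $1$, so the factor has mean
\[
\E[\lambda^{-b}\mid a=1]=\frac{(1-f)/\lambda+f/\lambda}{(1-f)/\lambda+f}=\frac1{1-f+f\lambda}.
\]
At a jump its mean is at most $3/q\le1/\lambda\le1/(1-f+f\lambda)$. Multiplying these bounds proves \eqref{eq:one}.

\emph{Many queries.} Run the estimator against the policy in which $\chi$ is replaced by $0$. In this run, its queries and output depend only on the data and its own randomness. The output is therefore independent of $c$, and has sign $c$ with probability at most $1/2$. The real run coincides with this one unless some query of this run has $\chi=1$. By \eqref{eq:one} and a union bound, the real success probability is at most $1/2+0.03+Tp_*$. Success probability $2/3$ thus requires $T\ge1/(8p_*)$.

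Finally, at $\theta=2$ we have $c\,(v_\theta-1/2)\ge\frac12\big(\frac1{1+e^{-2}}-\frac12\big)>1/10$. So the same argument applies to estimating the value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lpn}}
\begin{proof}
The states are pairs $(u,y)\in\mathbb F_2^{H-4}\times\mathbb F_2$, the actions are $0,1,2$, and $\phi_h=(1,a)$. Let $U$ be the uniform law on states, and let $U_z$ be uniform on $\{y=\langle u,z\rangle\}$. Take $\xi=U$, and let $r_H=a/2$ be the only nonzero reward. In the \emph{null} MDP every transition has law $U$. In the \emph{planted} MDP,
\[
p_h(\cdot\mid s,a)=U+\tfrac a2\,(U_z-U).
\]
Both are linear MDPs. The behavior policy is uniform on $\{0,1\}$, so $\phi_h^\top\Sigma_h^{-1}\phi_h=1+(2a-1)^2\le10$.

The target plays $2$ at every step $h<H$. It uses Gaussian elimination to compute the indicator $\chi$ that the equations $\langle u_h,z'\rangle=y_h$, $2\le h\le H$, have a common solution $z'$. At step $H$ it plays $2$ with probability $1/(1+e^{-\theta\chi})$, and $0$ otherwise. At $\theta=0$ the gradient is $\E^\pi[\chi]/4$. This equals $1/4$ in the planted MDP. In the null MDP it is at most $\frac14\cdot2^{H-4}\,2^{-(H-1)}=1/32$.

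In the planted MDP, action $0$ leads to a uniform state, and action $1$ leads to an LPN sample with noise $1/4$. So from at most $KH$ challenge samples we can generate $K$ logged episodes. They come from the planted MDP if the samples are LPN samples, and from the null MDP if they are uniform. Comparing an estimate of accuracy $1/10$ with the threshold $0.14$ distinguishes the two cases with advantage at least $1/3$.
\end{proof}

\section{Missing Proofs}
\subsection{Proof of Corollary~\ref{cor:mem}}
\begin{proof}
The sampler that outputs one logged episode is $C$-covering by hypothesis. It has $K_0=\ell=1$ and $T_0=0$. Apply Theorem~\ref{thm:fsi}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}
\begin{proof}
Stopping FSI after five times its expected query bound leaves success probability at least $0.7$. So Theorem~\ref{thm:up} bounds $T_{\rm kn}$ and $T_{\rm unk}$ up to a factor of five.

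The hypotheses give $\Xi=K^{o(1)}$, $\log_AK\to\infty$ and $\log_AK=o(H)$. They also give $t_K=O(\log K)$, so both $\log\Gamma$ and $\log(q/3)$ equal $(1+o(1))\log\sqrt B$. Let $L$ be the largest integer with $\Xi A^{L-1}\le K$. Then both $L$ and $R$ equal $(1+o(1))\log_AK$.

For known $\bar\pi$, Theorems~\ref{thm:up} and~\ref{thm:low} give
\[
\lfloor(H-2)/R\rfloor\log(q/3)-\log8\ \le\ \log T_{\rm kn}\ \le\ (H/L+1)\log\Gamma+\log(5K).
\]
Since $\log K=o(H/\log_AK)$, both sides equal $(1+o(1))H\log\sqrt B/\log_AK$.

For unknown $\bar\pi$, the same $L$ gives
\[
\log T_{\rm unk}\le(H/L+1)(\log\Gamma+L\log A)+\log(5K)=(1+o(1))H\log A,
\]
because $\log\Gamma=o(\log K)$. The choice $L=1$ gives $\log T_{\rm unk}\le(1+o(1))H\log\sqrt B$. For the lower bound, note that $\log\lambda=(1+o(1))\log\min\{A,\sqrt B\}$. By \eqref{eq:kappa}, $\log\kappa(\lambda)=\Omega(\log\lambda)$ for $\lambda\ge2$, and $\log\kappa(\lambda)\ge(1-o(1))\log\lambda$ when $\lambda\to\infty$. Theorem~\ref{thm:low} now gives both claims.
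\end{proof}

\subsection{Proof of Corollary~\ref{cor:tot}}
\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:up} with $L=\lceil\sqrt{H\log H}\rceil$ in the known case, and with $L=H-1$ in the unknown case.

For the lower bound with known $\bar\pi$, we may assume $\log K\le\sqrt{H\log H}$. Then $t_K$ and $R$ are $O(\sqrt{H\log H})$, and $\log(q/3)=\Omega(\log H)$. Theorem~\ref{thm:low} gives $\log T_{\rm kn}=\Omega(\sqrt{H\log H})$.

With unknown $\bar\pi$, we may assume $\log K\le H/100$. For large $H$ we then have $t_K\le H/36$, so $q\ge6$ and $\lambda=2$. Theorem~\ref{thm:low} gives $T_{\rm unk}\ge1.06^{H-2}/16$.
\end{proof}

\end{document}
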